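# Minimax-Optimal Momentum Approximation in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under secure aggregation, an asynchronous federated server sees one sum per round, and that sum mixes updates from different model versions. Momentum approximation, due to Yu, Song, Wang and Chitnis, recombines these sums to imitate synchronous momentum. Its guarantee after $T$ rounds is a squared tracking error of $O(G^2T^3)$ times the squared learning rate, where $G^2$ is the client variance. The guarantee needs a full-rank staleness matrix and a growth condition on the coefficients.

We remove both conditions and determine the optimal error. On every arrival schedule, our rule is within a factor $\sqrt{2e}$ of the best possible server. For i.i.d. staleness with any known bounded law and buffer size $C\gtrsim\log T$, the error is $(1+\varepsilon)G^2T/C+O(1)$. This matches synchronous training in the leading constant, and the memory needed does not grow with $T$. For a fixed buffer size and a fixed client population, the optimal implicit momentum bias per round is exponentially small in $C$.

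## 1 Introduction

Buffered asynchronous federated learning (AsyncFL), such as FedBuff [2], updates the model as soon as $C$ clients have reported. This avoids waiting for stragglers, but each buffer then holds updates of different ages. With secure aggregation [3], the server cannot separate them.

Server momentum [4] assigns each model version a prescribed weight, and staleness distorts these weights [5]. Yu et al. [1] describe the distortion by a staleness matrix $W$. Their method, momentum approximation (MA), uses least squares to find a matrix $A$ such that $AW$ is close to the momentum matrix. Their main theorem bounds the distance from the resulting iterate to the full-participation momentum iterate. In the units defined below the bound is $O(G^2T^3)$, provided that $W$ has full rank and $\mathbb E\|A\|_F^2=O(CT^2)$.

Synchronous training (SyncFL) with $C$ clients per round has error at most $G^2T/C$. Moreover, the condition on $A$ was checked only empirically, and the role of the delay distribution was left open in [1]. We therefore ask: *how closely can an asynchronous server follow synchronous momentum, and on which schedules does it lose nothing?*

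**Contributions.** We fit the accumulated momentum weights and penalize the noise that the fit amplifies. We call the method *cumulative momentum approximation* (CMA).

- CMA is minimax optimal within a factor $\sqrt{2e}<2.34$ on every schedule, with no rank or norm condition (Theorem 3.4).
- Near a fixed staleness profile there is a dichotomy. If an associated polynomial has no zero on the unit circle, a light-weight rule has error $O(T)$. Otherwise some nearby schedule forces error $\Omega(T^2)$ on every server (Theorem 3.5).
- Nearly constant staleness weights put every bounded profile in the first case (Proposition 3.6).
- Under random staleness we attain the synchronous error up to a factor $1+\varepsilon$. We also show that the buffer size and the remaining bias have the optimal form (Theorem 3.7).

## 2 Background

The server broadcasts $\theta_s\in\mathbb R^d$, called version $s$, in round $s$. In round $t$ it receives $C$ updates, of which $C_{t,s}$ were computed at version $s\le t$. These counts form the *schedule*, and the server learns them round by round.

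An update of staleness $j$ is multiplied by a weight $w_j>0$ before aggregation. The choice in [1] is $w_j=(j+1)^{-p}$. Writing $\mathcal K_{t,s}$ for the clients of version $s$ that arrive in round $t$, the server observes

$$r_t=\frac1C\sum_{s\le t}w_{t-s}\sum_{k\in\mathcal K_{t,s}}\Delta_k(\theta_s)+z_t .$$

Here $z_t\sim\mathcal N(0,\nu^2I/d)$ is independent privacy noise. The non-private case is $\nu=0$.

**Momentum-based optimizers.** Let $d_s^\star$ be the population mean of $\Delta_k(\theta_s)$. Applying momentum $\beta\in[0,1)$ and learning rate $\eta$ to these means gives

$$\theta^\star_{T+1}=\theta_1-\eta\sum_{s=1}^Tc_sd_s^\star,\qquad c_s=1-\beta^{T+1-s}.$$

Equivalently, $c=M^\top\mathbf 1$, where $M$ is lower triangular with $M_{t,s}=(1-\beta)\beta^{t-s}$. As in [1], the means are evaluated along the algorithm's own trajectory. We study the *tracking error*

$$\mathcal E_T=\eta^{-2}\,\mathbb E\|\theta_{T+1}-\theta^\star_{T+1}\|^2 .$$

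The quantity displayed in [1] is $\eta^2\mathcal E_T/T^2$, which equals $\mathcal E_T/T^3$ at $\eta=T^{-1/2}$.

## 3 Tracking Momentum in Asynchronous FL

We first bound the error of an arbitrary linear rule and then optimize that bound. The proofs of the theorems and of Proposition 3.6 are in Appendix A.1.

**Notation and assumptions.** Put $R=[r_1,\dots,r_T]$, and let $W$ be lower triangular with $W_{t,s}=w_{t-s}C_{t,s}/C$. Fix $S,G>0$. An *instance* specifies the law of a random client's update for each version $s$ and model $\theta$. The law may depend on $s$.

**Assumption 3.1 (Bounded mean and dissimilarity).** Each of these laws satisfies $\|\mathbb E\Delta\|\le S$ and $\mathbb E\|\Delta-\mathbb E\Delta\|^2\le G^2$.

**Assumption 3.2 (Random arrivals).** Given the schedule and everything received before round $t$, the updates of round $t$ are independent draws from the laws of their versions.

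Appendix A.2 treats cohorts drawn without replacement. Define

$$v_t=\frac{G^2}{C^2}\sum_sw_{t-s}^2C_{t,s}+\nu^2,\qquad \|b\|_v^2=\sum_tv_tb_t^2,\qquad \sigma^2=\frac{G^2}{C}+\nu^2 .$$

### 3.1 Implicit Momentum Bias of a Linear Rule

A *linear rule* sets $\theta_{T+1}=\theta_1-\eta Rb$ at every horizon $T$, where $b=b^{(T)}$ depends only on the counts of the first $T$ rounds. Naive momentum has $b=c$, and MA has $b=A^\top\mathbf 1$.

**Lemma 3.3.** On every schedule, a linear rule satisfies

$$\sqrt{\mathcal E_T}\le S\|c-W^\top b\|_1+\|b\|_v. \tag{1}$$

*Proof.* Write $r_t=\sum_sW_{t,s}d_s^\star+\xi_t$. Given the schedule, the $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le v_t$, and

$$\eta^{-1}(\theta_{T+1}-\theta^\star_{T+1})=\sum_s(c-W^\top b)_s\,d_s^\star-\sum_tb_t\xi_t. \tag{2}$$

The first sum always has norm at most $S\|c-W^\top b\|_1$. The second has second moment at most $\|b\|_v^2$. Apply Minkowski's inequality. ∎

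The first term in (1) is the implicit momentum bias. SyncFL has $W=I$ and $b=c$, so its error is at most $\sigma^2\|c\|^2\le\sigma^2T$.

In this notation, the main theorem of [1] says that for $\nu=0$ and full-rank $W$,

$$\mathcal E_T^{\rm MA}\le G^2T^3+\frac{2\rho^2T}{C}\,\mathbb E\|A\|_F^2, \tag{3}$$

where $\rho^2$ bounds the variance within a sampled cohort.

### 3.2 Proposed Method: Cumulative Momentum Approximation

At each horizon, CMA chooses a minimizer $b^{(T)}$ of the convex program

$$\Psi_T=\min_{b\in\mathbb R^T}\Big\{S\|c-W^\top b\|_1+\|b\|_v\Big\}. \tag{4}$$

Its step is $-\eta R(b^{(T)}-b^{(T-1)})$, with $b^{(T-1)}$ padded by a zero. It therefore uses the same messages and the same form of update as MA.

For fixed weights and a fixed schedule, let $\mathcal R_T$ be the infimum over servers of the supremum of $\mathcal E_T$ over instances. A server sees the aggregates $r_t$. It may be nonlinear or randomized, and may know the schedule in advance.

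**Theorem 3.4.** For every schedule, all weights and every dimension, CMA has $\mathcal E_T\le\Psi_T^2$, and

$$\frac{\Psi_T^2}{\sqrt{2e}}\le\mathcal R_T\le\Psi_T^2 .$$

Moreover,

$$\Psi_T=\max\Big\{c^\top x:\ \|x\|_\infty\le S,\ \sum_t(Wx)_t^2/v_t\le1\Big\}. \tag{5}$$

In the setting of (3), this gives $\mathcal E_T^{\rm CMA}\le(2\rho^2T/C)\,\mathbb E\|A\|_F^2$, so the term $G^2T^3$ disappears (Appendix A.2). The proof follows Donoho's optimal-recovery method [6]. The remaining results determine the size of $\Psi_T$.

**Light-weight CMA.** From now on, staleness is at most $\tau\ge1$, and $N=\tau+1$. Fix a probability vector $q=(q_0,\dots,q_\tau)$, and scale the weights so that $\sum_jw_jq_j=1$. Define

$$f(z)=\sum_{j=0}^\tau f_jz^j,\qquad f_j=w_jq_j,\qquad \mu=\min_{|z|=1}|f(z)|,\qquad \bar w=\max_jw_j .$$

Call round $t$ *$\delta$-regular* if $t>\tau$ and $|W_{t,t-j}-f_j|\le\delta/N$ for all $j$. Let $B$ be the number of rounds in $(\tau,T]$ that are not regular. Their counts are unrestricted.

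Let $J$ be the set of versions $s\le T-\tau$ such that rounds $s,\dots,s+\tau$ are all regular. Let $V=W_{:,J}$ and $g^0=c-W^\top c$. Light-weight CMA uses

$$b=c+h,\qquad h=V(V^\top V)^{-1}g^0_J, \tag{6}$$

with $h=0$ if $J$ is empty. This is the smallest correction to naive momentum that gives each version in $J$ its exact weight. It does not require $S$ or $G$.

Leaving out the last $\tau$ versions is essential. The tall matrix $V$ can be well conditioned even when $W^{-1}$ is exponentially large or does not exist.

**Theorem 3.5.**

(i) Suppose $\mu>0$ and $\delta\le\mu/2$. Put

$$\bar v=\Big(\sum_jw_j^2q_j+\bar w\delta\Big)\frac{G^2}{C}+\nu^2,\qquad \Lambda=100\,\bar wN^{3/2}\mu^{-3}.$$

For all $T$, $C$ and $\beta$, both CMA and light-weight CMA satisfy

$$\sqrt{\mathcal E_T}\le\Big(1+\frac{2\delta}{\mu}\Big)\sqrt{\bar vT}+\Lambda(B+2)\big(S+\sqrt{\bar v}\big). \tag{7}$$

The light-weight rule needs $O(\tau d+\tau^2)$ memory and time per round.

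(ii) Suppose $\mu=0$. For every $\delta>0$ and all sufficiently large $C$, there is an infinite schedule in which every round $t>\tau$ is $\delta$-regular and $\mathcal R_T=\Theta(T^2)$.

**Choice of staleness weights.** The second case can always be avoided at almost no cost in variance.

**Proposition 3.6.** For every $q$ and $\varepsilon\in(0,1]$, there are weights $w_j\in[(1+\varepsilon)^{-1},1+\varepsilon]$ such that $\sum_jw_jq_j=1$ and $\mu\ge\varepsilon^2/(700N^4)$.

**Random staleness.** Suppose that all updates arriving after round $\tau$ have i.i.d. staleness with law $q$. The counts of the first $\tau$ rounds are fixed arbitrarily. The expectation in $\mathcal E_T$ now includes the schedule.

**Theorem 3.7.** For every $q$ and $\varepsilon\in(0,1]$, there are weights with $\bar w\le1+\varepsilon$ and a number $H\le\mathrm{poly}(\tau/\varepsilon)$ for which the following hold.

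(a) If $C\ge H\log(2T)$, then both CMA and light-weight CMA satisfy

$$\mathcal E_T\le(1+\varepsilon)\sigma^2T+H(S^2+\sigma^2).$$

This holds even if the instance is chosen after the schedule is drawn.

(b) If $C\ge H$ and the instance is fixed before the schedule is drawn, then a debiased linear rule satisfies, for every $T$,

$$\mathcal E_T\le(1+\varepsilon)\sigma^2T+H(S^2+\sigma^2)+S^2Te^{-C/H}.$$

(c) For any weights and any server, some fixed instance has

$$\mathcal E_T\ge\frac{(\mathbf 1^\top c)^2}{CT/G^2+\pi^2/S^2}=(1-o(1))\frac{G^2T}{C}\qquad(T\to\infty).$$

Suppose also that $q$ is not a point mass and $T>2\tau$. Put $n=(T-2\tau)\prod_j(1-q_j)^C$. Then the worst-case error is at least $(1-\beta)^2S^2n^2/\sqrt{2e}$ in the setting of (a), and at least $(1-\beta)^2S^2n$ in the setting of (b).

For $\nu=0$, part (c) shows that the leading constant is optimal up to $1+\varepsilon$. For fixed nondegenerate $q$, it also shows that (a) requires $C=\Omega(\log T)$, and that the bias in (b) must have the form $S^2Te^{-\Theta(C)}$. In the normalization of [1], with $\eta=T^{-1/2}$ and $\nu=0$, part (a) replaces $O(G^2)$ by

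$$(1+\varepsilon)\frac{G^2}{CT^2}+O(T^{-3}).$$

**Differentially private CMA.** All our rules post-process the aggregates and the counts. When the schedule is public, they inherit the privacy guarantee of the noisy aggregates. The weights of Proposition 3.6 increase the sensitivity by a factor of at most $1+\varepsilon$.

## 4 Examples

The first two examples use $\tau=1$, $w\equiv1$ and $\nu=0$. We write $a_t=W_{t,t}$, so $a_1=1$ and $W_{t,t-1}=1-a_t$. The buffer size is any fixed $C$ that makes the counts integers.

**Naive momentum and MA can both fail where CMA succeeds.** For $t\ge2$, let $a_t$ alternate between $0.2$ and $0.3$.

The interior column sums of $W$ alternate between $0.9$ and $1.1$, so $\|c-W^\top c\|_1=T/10+O(1)$. Align the signs of the means with this residual. By (2), naive momentum then has error $\Omega(T^2)$.

Since $W$ has full rank, MA uses $b=W^{-\top}c$. Thus $b_1=c^\top x$, where $x_1=1$ and $x_t=-(1-a_t)x_{t-1}/a_t$. The terms $c_tx_t$ alternate in sign, with $|x_t|\ge\frac73|x_{t-1}|$ and $c_{t-1}\le2c_t$. Hence $|b_1|\ge\frac17(1-\beta)(7/3)^{T-1}$. On a mean-zero instance of variance $G^2$, MA has error at least $b_1^2G^2/C=\Omega(5^T)$.

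Theorem 3.5(i) applies with $q=(1/4,3/4)$, $\mu=1/2$, $\delta=0.1$ and $B=0$. Both versions of CMA have error $O(T)$.

**The conditions of [1] do not imply the synchronous rate.** Let $a_t=2/3$ for even $t$ and $a_t=1/3$ for odd $t\ge3$. The vector $\kappa=(2,-1,2,-1,\dots)$ satisfies $(W\kappa)_t=0$ for $t\ge2$.

It follows that $(W^{-1})_{t,s}=\kappa_t/(a_s\kappa_s)$ for $t\ge s$, which has absolute value at most $3$. So $A=MW^{-1}$ has $\|A\|_F^2\le9T^2$, and both conditions of [1] hold.

Now put $x_s=s\kappa_s$. Then $(Wx)_t=a_t\kappa_t$, so $\|Wx\|\le2\sqrt T$. Also $\|x\|_\infty\le2T$ and $c^\top x=T^2/4+O(T)$. Rescaling $x$ in (5) gives

$$\mathcal R_T=\Omega\big(\min\{S^2T^2,\ G^2T^3/C\}\big).$$

Under those two conditions alone, no bound independent of $S$ can be $o(T^3)$.

**Decreasing staleness laws.** If $q$ is uniform and $w\equiv1$, then $f$ vanishes at the nontrivial $N$-th roots of unity, so Theorem 3.5(ii) applies.

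Any down-scaling exponent $p>0$ removes these zeros. More generally, let $q$ be nonincreasing and $w_j\propto(j+1)^{-p}$. Then $f_j\le\gamma f_{j-1}$ with $\gamma=(\tau/N)^p<1$. Put $f_N=0$. The classical Eneström–Kakeya argument gives, for $|z|=1$,

$$|(1-\gamma z)f(z)|\ge f_0-\sum_{j=1}^{N}(\gamma f_{j-1}-f_j)=1-\gamma .$$

Hence $\mu\ge(1-\gamma)/(1+\gamma)$, and Theorem 3.5(i) applies to the weights already used in [1].

## 5 Related Work

**Asynchronous distributed SGD.** Mitliagkas et al. [5] identified the momentum induced by asynchrony. Bäckström et al. [7] tune it in expectation through staleness-dependent step sizes.

Ordered momentum [8, 9, 10] gives a delayed update the weight it would have had without delay, and comes with convergence rates for smooth objectives. Those analyses concern servers that process updates individually. A version's total weight is then proportional to the number of its updates that arrive, so ordering alone does not correct the unequal column sums in our first example. Our results concern the tracking error of [1] and do not improve those convergence rates.

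**Asynchronous federated learning.** The closest work is [1], which builds on FedBuff [2]. The staleness matrix, the tracking criterion and the idea of recombining past aggregates all come from [1]. That paper also gives a one-buffer variant, without an error bound. We know of no later improvement of (3) and no earlier lower bound for this problem.

**Linear estimation and stable inversion.** The duality (5) and the reduction to a hardest one-dimensional problem follow Donoho [6]. The role of zeros on the unit circle parallels stable inversion of non-minimum-phase systems [11]. Our estimate for the inverse of a band matrix is an elementary version of the argument of Demko, Moss and Smith [12]. The correction in Theorem 3.7(b) is in the spirit of augmented inverse-probability weighting [13].

## 6 Conclusion

One convex program determines, within a constant factor, how well a server can track momentum from aggregated stale updates. Near a fixed staleness profile, the worst-case error is linear or quadratic in $T$, according to whether the staleness polynomial avoids zero on the unit circle. A small reweighting always gives the linear case. Under random staleness, logarithmic buffers then recover the synchronous error.

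## A Additional Details of Cumulative Momentum Approximation

### A.1 Proof of Results

#### Proof of Theorem 3.4

The upper bound is Lemma 3.3. For (5), write

$$\Psi_T=\min_b\max_{\|x\|_\infty\le S}\big\{c^\top x-b^\top Wx+\|b\|_v\big\}.$$

The expression is convex in $b$ and affine in $x$, and $x$ ranges over a compact convex set. The minimax theorem therefore allows the two operations to be exchanged. The infimum over $b$ equals $c^\top x$ if $\sum_t(Wx)_t^2/v_t\le1$, and equals $-\infty$ otherwise. This proves (5).

For the lower bound, let $x$ attain (5), and draw $u$ uniformly from $\{\pm1\}^d$. Give version $s$ the update law $\mathcal N(x_su/\sqrt d,\,G^2I/d)$, whatever the model. Assumption 3.1 holds. Given $u$, the aggregates are independent, with

$$r_t\sim\mathcal N\big((Wx)_tu/\sqrt d,\ v_tI/d\big).$$

The server must estimate $\sum_sc_sd_s^\star=\Psi_Tu/\sqrt d$.

The $d$ coordinates are independent problems. In coordinate $i$, a sufficient statistic is $Y=au_i+Z$, where $Z$ is standard normal and $a^2=\sum_t(Wx)_t^2/v_t\le1$. The posterior variance of $u_i$ is $\operatorname{sech}^2(aY)$. The density of $Y$ relative to that of $Z$ is $e^{-a^2/2}\cosh(ay)$. Since $\cosh y\le e^{y^2/2}$, the Bayes risk for $u_i$ is

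$$e^{-a^2/2}\,\mathbb E\operatorname{sech}(aZ)\ge\frac{e^{-a^2/2}}{\sqrt{1+a^2}}\ge\frac1{\sqrt{2e}} .$$

Multiply by $\Psi_T^2/d$ and sum over the coordinates. ∎

#### Proof of Theorem 3.5(i)

It suffices to bound the right side of (1) at the vector (6), because CMA minimizes that expression. Note that $\mu\le1\le\bar w$, $\delta\le1/2$ and $\sum_jw_j^2q_j\ge1$.

The first and last $\tau$ versions are excluded from $J$, and each of the $B$ irregular rounds excludes at most $N$ more. Thus $|J^c|\le N(B+2)$.

*Step 1: conditioning.* Write $V=P+\Xi$, where $P_{s+j,s}=f_j$ for $s\in J$ and $0\le j\le\tau$, and all other entries of $P$ vanish. Every $s\in J$ has $s+\tau\le T$, so $Px$ is the full convolution of $x$ with $(f_j)$. Parseval's identity gives

$$\mu\|x\|\le\|Px\|\le\|x\|.$$

All absolute row and column sums of $\Xi$ are at most $\delta$, so $\|\Xi\|_2\le\delta$. Hence the singular values of $V$ lie in $[\mu/2,3/2]$. Its row and column sums are at most $3/2$.

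In particular, $\Gamma=V^\top V$ is invertible and $V^\top h=g^0_J$. So the residual $g=c-W^\top b$ vanishes on $J$.

*Step 2: noise.* For $s\in J$,

$$g^0_s=c_s\Big(1-\sum_jW_{s+j,s}\Big)+\sum_jW_{s+j,s}(c_s-c_{s+j}).$$

The first term has absolute value at most $\delta$. The sequence $c$ is nonincreasing with values in $[0,1]$. So the second term lies in $[0,\frac32(c_s-c_{s+\tau})]$, and

$$\sum_{s\le T-\tau}(c_s-c_{s+\tau})^2\le\sum_{s\le T-\tau}(c_s-c_{s+\tau})\le\tau .$$

It follows that $\|h\|\le(2/\mu)\|g^0_J\|\le(2\delta\sqrt T+3\sqrt\tau)/\mu$.

On regular rounds, $v_t\le\bar v$. There are at most $B+\tau$ other rounds, and on them $h_t=0$ and $v_t\le\bar w^2\bar v$. Therefore

$$\|b\|_v\le\sqrt{\bar v}\Big[\Big(1+\frac{2\delta}\mu\Big)\sqrt T+\frac{3\sqrt\tau}{\mu}+\bar w\sqrt{B+\tau}\Big]. \tag{8}$$

*Step 3: a uniform bound on the coefficients.* Put $Q=I-\frac49\Gamma$ and $\lambda=\mu^2/9$. By Step 1, $\|Q\|_2\le1-\lambda$.

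We have $\Gamma_{s,s'}=0$ for $|s-s'|>\tau$, so each row of $Q^k$ has at most $2k\tau+1$ nonzero entries. Apply Cauchy–Schwarz to each row, and then Jensen's inequality for the geometric law $\lambda(1-\lambda)^k$:

$$\|\Gamma^{-1}\|_{\infty\to\infty}\le\frac49\sum_{k\ge0}\sqrt{2k\tau+1}\,(1-\lambda)^k\le\frac4{9\lambda}\sqrt{\frac{2\tau}{\lambda}}=\frac{12\sqrt{2\tau}}{\mu^3}.$$

For $s\in J$, the number $g^0_s$ is a difference of two numbers in $[0,3/2]$. Hence

$$\|b\|_\infty\le1+\frac32\cdot\frac{12\sqrt{2\tau}}{\mu^3}\cdot\frac32\le\frac{39.2\sqrt\tau}{\mu^3}. \tag{9}$$

*Step 4: bias.* Consider the sum of the entries of $W$ in the columns $J^c$. Regular rows contribute at most $\frac32|J^c|$, and the other rows contribute at most $\bar w(B+\tau)$. The total is at most $\frac52\bar wN(B+2)$. Since $g$ vanishes on $J$,

$$\|g\|_1\le N(B+2)\Big(1+\frac52\bar w\|b\|_\infty\Big)\le\Lambda(B+2).$$

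Together with (1) and (8), this proves (7).

*Step 5: implementation.* Ordinary momentum maintains $Rc$, so it remains to maintain $Rh$.

A version $s\in J$ joins $J$ in round $s+\tau$, and its column never changes afterwards. Thus the Cholesky factor $L$ of $\Gamma=LL^\top$ grows by appending rows. It satisfies $L_{s,s'}=0$ unless $0\le s-s'\le\tau$. We have

$$Rh=\sum_{s\in J}(L^{-1}g^0_J)_s\,y_s,\qquad\text{where}\qquad \sum_{s'\le s}L_{s,s'}y_{s'}=\sum_jW_{s+j,s}r_{s+j}.$$

Each $y_s$ is computed once, from the last $N$ aggregates and at most $\tau$ earlier vectors $y_{s'}$.

At horizon $T$ we have $g^0_s=g'_s+\beta^{T-\tau-s}g''_s$, with the convention $0^0=1$, where

$$g'_s=1-\sum_jW_{s+j,s},\qquad g''_s=\sum_jW_{s+j,s}\beta^{N-j}-\beta^N.$$

Hence $(L^{-1}g^0_J)_s=\lambda'_s+\beta^{T-\tau-s}\lambda''_s$, where

$$\sum_{s'\le s}L_{s,s'}\lambda'_{s'}=g'_s,\qquad \sum_{s'\le s}L_{s,s'}\beta^{s-s'}\lambda''_{s'}=g''_s .$$

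These recursions do not involve $T$ and look back at most $\tau$ steps. So $Rh=U'+U''$ for two accumulators. In each round, multiply $U''$ by $\beta$. If $s=T-\tau$ joins $J$, add $\lambda'_sy_s$ to $U'$ and $\lambda''_sy_s$ to $U''$. The memory and time per round are $O(\tau d+\tau^2)$. ∎

The proof remains valid if additional rounds are declared irregular and counted in $B$.

#### Proof of Theorem 3.5(ii)

Taking $b=0$ gives $\Psi_T\le ST$. For the lower bound, we construct a schedule together with a bounded sequence of positive average that every round after $\tau$ annihilates.

Let $f(e^{i\omega})=0$. Since $f(1)=1$, we have $\omega\notin2\pi\mathbb Z$. The support $\mathcal S$ of $q$ has at least two elements, and we let $j_0$ be the smallest. For any phase $\varphi$, the sequence $\phi_s=\cos(\omega s+\varphi)$ satisfies $\sum_jf_j\phi_{t-j}=0$.

Choose $\varphi$ so that

$$a=\inf_t\max_{j\in\mathcal S}|w_j\phi_{t-j}|>0 .$$

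If $\omega/\pi$ is rational, the sequence is periodic, and we choose a phase for which no term vanishes. Otherwise, for distinct $j,j'\in\mathcal S$, the functions $\cos(y-\omega j)$ and $\cos(y-\omega j')$ have no common zero. Any phase then works, by compactness.

The numbers $w_j\phi_{t-j}$, $j\in\mathcal S$, have mean zero under $q$. So their largest and smallest values differ by at least $a$.

Fix $\alpha>0$ small enough, and then take $C$ large enough, that

$$\alpha\le\min\Big\{\frac12,\frac a{8\bar w}\Big\},\qquad \frac{4\alpha}a+\frac1C\le\min\Big\{\frac\delta{N\bar w},\ \frac12\min_{j\in\mathcal S}q_j\Big\},\qquad \frac{4N\bar w}{Cf_{j_0}}\le\frac\alpha2 .$$

We maintain the invariant $|x_s-\phi_s-\alpha|\le\alpha/2$. Let the first $\tau$ rounds contain only fresh updates, and set $x_s=\phi_s+\alpha$ for $s\le\tau-j_0$. In round $t>\tau$, the values $x_s$ with $s<t-j_0$ are already fixed. Proceed as follows.

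1. Provisionally set $x_{t-j_0}=\phi_{t-j_0}+\alpha$, and put $y_j=w_jx_{t-j}$ for $j\in\mathcal S$. Then $|\sum_jq_jy_j|\le2\alpha$ and $\max y_j-\min y_j\ge a/2$.
2. Move mass at most $4\alpha/a$ between the two extreme indices to obtain a law $q'$ on $\mathcal S$ with $\sum_jq'_jy_j=0$.
3. Round $q'$ to a law $q''$ on $\mathcal S$ with entries in $\mathbb Z/C$, changing each entry by at most $1/C$. Set $C_{t,t-j}=Cq''_j$. This round is $\delta$-regular, and $q''_{j_0}\ge q_{j_0}/2$.
4. Now $|\sum_jq''_jy_j|\le2N\bar w/C$. Change $x_{t-j_0}$ so that $(Wx)_t=0$. The change is at most $4N\bar w/(Cf_{j_0})\le\alpha/2$, so the invariant holds.

We obtain $\|x\|_\infty\le2$, with $Wx$ supported on the first $\tau$ rounds. A fixed positive multiple of $x$ is therefore feasible in (5) at every horizon.

The partial sums of $\phi$ are bounded and $c$ is monotone in $[0,1]$, so summation by parts gives $c^\top\phi=O(1)$. Hence $c^\top x\ge\alpha T/2-O(1)$. Theorem 3.4 gives $\mathcal R_T=\Omega(T^2)$. ∎

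#### Proof of Proposition 3.6

If $q$ is a point mass, take $w\equiv1$. Otherwise choose $k$ with $q_k\ge1/N$, and set

$$F(z)=\sum_jq_jz^{j-k}.$$

This is a nonconstant rational function of degree at most $\tau$. It has at most $\tau$ critical points in $\mathbb C\setminus\{0\}$. Each of $F(0)$ and $F(\infty)$ equals $q_k$ or $\infty$.

Put $r=\varepsilon/(8N^2)$. The $N$ open discs of radius $r$ centered at $-r,-3r,\dots,-(2N-1)r$ are disjoint and lie in the left half-plane. One of them, with center $-u$, contains no critical value of $F$. On this disc, $F$ has at most $\tau$ univalent inverse branches. They take values in $\mathbb C\setminus\{0\}$ and account for all preimages of the disc.

Koebe's quarter theorem states that if $\Phi$ is univalent on a disc of center $y$ and radius $r'$, then its image contains the disc of center $\Phi(y)$ and radius $r'|\Phi'(y)|/4$. Each inverse branch $\Phi$ omits $0$. Thus $|\Phi'(y)/\Phi(y)|\le8/r$ whenever $|y+u|\le r/2$.

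Put $\kappa=\varepsilon/(64N^2)$. On the disc $|y+u|\le\kappa r$, each function $\log|\Phi|$ ranges over an interval of length at most $16\kappa$. These intervals have total length at most $16\kappa\tau<\varepsilon/(4N)$. Choose $\log\gamma\in[-\varepsilon/(4N),0]$ outside all of them. Then

$$|F(\gamma z)+u|\ge\kappa r=\frac{\varepsilon^2}{512N^4}\qquad\text{for }|z|=1 .$$

Set $\tilde w_j=\gamma^{j-k}+(u/q_k)\mathbb 1\{j=k\}$, so that $\sum_j\tilde w_jq_jz^j=z^k(F(\gamma z)+u)$. Since $u/q_k\le2N^2r=\varepsilon/4$, every $\tilde w_j$ lies in $[e^{-\varepsilon/4},e^{\varepsilon/4}]$.

Divide by $\sum_j\tilde w_jq_j$. The claims follow from $e^{\varepsilon/2}\le1+\varepsilon$ and $512e^{1/4}<700$. ∎

#### Proof of Theorem 3.7

Apply Proposition 3.6 with $\varepsilon'=\varepsilon/20$, and put $\delta=\varepsilon'\mu/2$. Then $\bar v\le\bar w(1+\delta)\sigma^2\le(1+\varepsilon')^2\sigma^2$. So the leading terms of (7) and (8) are at most $(1+\varepsilon')^2\sigma\sqrt T$.

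In parts (a) and (b), $O(\cdot)$ hides factors polynomial in $\tau/\varepsilon$ only. We use $(x+y)^2\le(1+\varepsilon')x^2+(1+1/\varepsilon')y^2$ and $(1+\varepsilon')^5\le1+\varepsilon/2$.

By Hoeffding's inequality, a round $t>\tau$ is irregular with probability at most

$$p_0=2N\exp\big(-2C\delta^2/(N\bar w)^2\big).$$

**Part (a).** If $C\ge(N\bar w/\delta)^2\log(2NT)$, then $\mathbb EB^2\le T\,\mathbb EB\le T^2p_0\le1$. The bound (7) holds for each schedule, uniformly over instances. Square it and average over the schedule.

**Part (b).** Take $H$ large enough that $\ell=\lceil p_0^{-1/2}\rceil\ge N$. Declare every multiple of $\ell$ irregular. Let $b$ be given by (6), and put $g=c-W^\top b$ and $\mathcal T=\{\tau+1,\dots,T-\tau\}$.

By (9), $|g_s|\le O(1)\,\mathbb 1\{s\notin J\}$. Also $\mathbb EB\le T/\ell+Tp_0=O(T/\ell)$ and $|\mathcal T\setminus J|\le NB$. Hence

$$\sum_{s\in\mathcal T}\mathbb Eg_s^2=O(T/\ell). \tag{10}$$

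Split time into blocks $\{i\ell+1,\dots,(i+1)\ell\}$. Each column of $V$ is supported in one block, so $b_t$ depends only on the counts in the block of $t$. Consequently, $g_s$ depends only on the counts in the block of $s$ and the next block.

In any block, all but at most $3N$ versions have $\Pr(s\notin J)\le Np_0$. Since $\ell\sqrt{p_0}\le2$,

$$\sum_{s\text{ in one block}}(\mathbb Eg_s^2)^{1/2}=O(1). \tag{11}$$

*The debiased rule.* For $s\in\mathcal T$, let $\bar g_s$ be the conditional expectation of $g_s$ given the counts before round $s$. The server can compute it from $q$. Choose $k$ with $q_k\ge1/N$, and for $t>\tau$ put

$$\psi_t=\frac{C_{t,t-k}-(C-1)q_k}{w_kq_k}.$$

Then $|\psi_t|=O(C)$. The multinomial identity $\mathbb E[C_{t,t-k}C_{t,t-j}]=C(C-1)q_kq_j+Cq_k\mathbb 1\{j=k\}$ gives

$$\mathbb E[\psi_tW_{t,t-j}]=\mathbb 1\{j=k\}. \tag{12}$$

The debiased rule uses the vector $b'$ obtained from $b$ by adding $\bar g_s\psi_{s+k}$ to coordinate $s+k$, for each $s\in\mathcal T$.

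*Noise.* The noise term in (2) has second moment at most $\mathbb E\|b'\|_v^2$. By (8), (10) and $\mathbb E\bar g_s^2\le\mathbb Eg_s^2$,

$$(\mathbb E\|b'\|_v^2)^{1/2}\le(1+\varepsilon')^2\sigma\sqrt T+O\big(\sigma+\sigma C\sqrt{T/\ell}\big).$$

*Bias.* The bias term in (2) equals

$$\sum_{s\notin\mathcal T}g_sd_s^\star+\sum_{s\in\mathcal T}(g_s-\bar g_s)d_s^\star+\sum_{s\in\mathcal T}\bar g_s\Big(d_s^\star-\psi_{s+k}\sum_jW_{s+k,s+k-j}\,d^\star_{s+k-j}\Big).$$

Let $\mathcal G_t$ be generated by everything received before round $t$. The instance is fixed in advance, so $d_1^\star,\dots,d_t^\star$ are $\mathcal G_t$-measurable, and the counts from round $t$ onward are independent of $\mathcal G_t$. In particular, $\bar g_s=\mathbb E[g_s\mid\mathcal G_s]$.

The first sum has at most $2\tau$ terms and norm $O(S)$.

In the second sum, the contribution of block $i$ is $\mathcal G_{(i+2)\ell+1}$-measurable and has mean zero given $\mathcal G_{i\ell+1}$. By (11), its second moment is $O(S^2)$. Contributions of distinct blocks of equal parity are orthogonal, so the sum has second moment $O(S^2(1+T/\ell))$.

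In the third sum, term $s$ is $\mathcal G_{s+k+1}$-measurable, and by (12) it has mean zero given $\mathcal G_{s+k}$. By (10), the sum has second moment $O(C^2S^2T/\ell)$.

Combining these estimates,

$$\mathcal E_T\le(1+\varepsilon/2)\sigma^2T+O\big((S^2+\sigma^2)(1+C^2T/\ell)\big).$$

Finally, $1/\ell\le\sqrt{2N}\exp(-C\delta^2/(N\bar w)^2)$. For a large enough polynomial $H$ and all $C\ge H$, the coefficient $O(C^2/\ell)$ is therefore at most $\min\{\varepsilon/2,e^{-C/H}\}$. This proves (b).

**Part (c).** We use the following case of the van Trees inequality [14]. Give $x$ the prior density $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$. Then any estimator based on $m$ independent $\mathcal N(x,\varsigma^2)$ samples has Bayes risk at least $(m/\varsigma^2+\pi^2/a^2)^{-1}$.

Give every version the update law $\mathcal N(x,G^2I/d)$, where the coordinates of $x$ are drawn independently from this prior with $a=S/\sqrt d$. Even a server that sees all $CT$ updates has total risk at least $(CT/G^2+\pi^2/S^2)^{-1}$ for $x$. Its target is $(\mathbf 1^\top c)x$, and $T\ge\mathbf 1^\top c\ge T-\beta/(1-\beta)$. This proves the first bound.

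Let $X$ be the number of versions in $\{\tau+1,\dots,T-\tau\}$ from which no update arrives. The rounds are independent, so $\mathbb EX=n$.

Each missing version is a zero column of $W$, and $c_s\ge1-\beta$. Hence $\Psi_T\ge(1-\beta)SX$. Theorem 3.4 and Jensen's inequality give the bound in the setting of (a).

For the setting of (b), let every update of version $s$ equal $Su_s$ times a fixed unit vector, where the $u_s$ are independent uniform signs. Given the schedule, the signs of missing versions are independent of the observations and of the other signs. The Bayes risk is thus at least $(1-\beta)^2S^2\,\mathbb EX$. Some fixed sign sequence has at least this error. ∎

### A.2 Discussion

**Comparison with (3).** Suppose each version is sent to $K\ge2$ clients drawn uniformly, with or without replacement. Each sampled client reports at most once, and the schedule is independent of their identities. As in [1], let the variance within each cohort be at most $\rho^2$.

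Given all earlier versions, the errors $\zeta_k=\Delta_k(\theta_s)-d_s^\star$ are centered and exchangeable. Write $\mathbb E\|\zeta_k\|^2=V_0$ and $\mathbb E\langle\zeta_k,\zeta_{k'}\rangle=-V_1\le0$ for $k\ne k'$. The expected within-cohort variance is $(1-1/K)(V_0+V_1)\le\rho^2$. Therefore

$$\mathbb E\Big\|\sum_k\alpha_k\zeta_k\Big\|^2=(V_0+V_1)\sum_k\alpha_k^2-V_1\Big(\sum_k\alpha_k\Big)^2\le2\rho^2\sum_k\alpha_k^2 .$$

Group the noise in (2) by version. The groups are martingale differences, so Lemma 3.3 holds with $2\rho^2$ in place of $G^2$. Run CMA with this value.

In the setting of (3), we have $w_j\le1$, $\nu=0$ and $AW=M$. Testing (4) at $b=A^\top\mathbf 1$ gives

$$\Psi_T^2\le\frac{2\rho^2}{C}\|A^\top\mathbf 1\|^2\le\frac{2\rho^2T}{C}\|A\|_F^2 .$$

**Naive momentum under random staleness.** In the setting of Theorem 3.7(b), the bias of naive momentum is, up to a term bounded in $T$, the martingale

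$$\sum_{t>\tau}c_t\sum_j(f_j-W_{t,t-j})\,d^\star_{t-j}.$$

On the random-sign instance above, its increments have second moment $c_t^2S^2\sum_jw_j^2q_j(1-q_j)/C$. For nondegenerate $q$, Theorem 3.7(b) thus reduces the squared bias per round from order $S^2/C$ to $S^2e^{-\Theta(C)}$.

## B Limitations

Like the theorem of [1], our results compare iterates along the algorithm's own trajectory. They are not bounds on the training loss, and they do not cover adaptive preconditioners or privatized counts. We report no experiments.

The lower bounds range over all instances satisfying Assumption 3.1, including Gaussian update laws. Those for the bias use means that change from round to round, so a smoothness assumption could permit smaller bias.

Theorem 3.7 assumes that $q$ is known and has bounded support. The constants $H$ and $\Lambda$ are large, and we have not optimized their dependence on $\tau$. We do not claim an efficient implementation of the debiased rule in Theorem 3.7(b).
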